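# A Short Proof of the Minimax Rates for Nonparametric Regression with Dependent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang determined the minimax rate for random design regression with dependent Gaussian errors over any bounded rich function class. The centered regression function can be estimated at the i.i.d. rate, and the whole function at the slower of that rate and the rate for its mean. We give a short proof of this theorem in its full generality. The upper bound comes from conditioning on the errors, which makes the observations independent, and taking medians of block averages. It uses only second moments, so it holds without normality and without knowledge of the covariances. The lower bound uses the pigeonhole principle and Fano's inequality. A short proof of Yang's prediction theorem is also included.

**Key words and phrases.** Dependent errors, median of means, metric entropy, minimax rate of convergence, nonparametric regression, prediction.

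## 1 Introduction

### 1.1 Problem of interest

Consider the regression model

$$Y_i=u(X_i)+\varepsilon_i,\qquad 1\le i\le n, \tag{1}$$

where $u$ is an unknown member of a given class $\mathcal U$. Except in the prediction problem, the $X_i$ are i.i.d. with a known density $h$ relative to a measure $\mu$. The error vector is independent of the $X_i$ and has law $N(0,\Omega_n)$, with $\Omega_n$ known. The question is how the minimax risk depends on $\mathcal U$ and $\Omega_n$.

The answer is Theorem 1 of Yang's manuscript [13]; see [14] for the journal article on the estimation problem. Our purpose is to prove it simply. Theorem numbers and descriptions of Yang's argument refer to [13].

### 1.2 Some background

Yang obtains the upper bound by way of density estimation. He bounds the cumulative Kullback–Leibler risk of Bayes predictive densities and replaces each of them by a single Gaussian through two nested Hellinger minimizations. He then converts Hellinger loss into a centered $L_2$ loss and averages over sample sizes. His lower bound uses a mixture over a net enlarged by a grid of constants. We know of no other proof at this level of generality.

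For particular classes, Efromovich [4] observed that long memory affects only the constant term of a series expansion. Kulik and Raimondo [7] obtained related results for Besov classes, up to logarithmic factors. Han and Wellner [5] treat least squares over centered classes with arbitrarily dependent errors by a multiplier inequality. Their rates for dependent errors hold in probability, under a uniform or bracketing entropy condition with exponent below 2. Yang's theorem bounds the expected loss and involves only $L_2(h)$ entropy, with no upper limit on its growth. The idea that centering neutralizes dependence is common to all these papers, and we use it too.

Our other ingredients also have known sources. The median of means is due to Nemirovsky and Yudin [11], Jerrum, Valiant and Vazirani [6], and Alon, Matias and Szegedy [1]. Lerasle and Oliveira [9] applied it to nonparametric problems and to mixing data. Choosing a point of a net by matching linear functionals follows Yatracos [16], and Lugosi and Mendelson [10] match medians of means in this way for i.i.d. vectors. Larsen, Pagh and Tětek [8] bound high moments of a median of i.i.d. variables by low moments of those variables.

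Fano's inequality on a local packing goes back to Birgé [3], and the pigeonhole passage from global to local entropy is in Yang and Barron [15]. The divergence formula (10), the discretization of the mean, and the separate estimation of the mean are all in [13].

### 1.3 A summary of the argument

1. Let $g$ have mean zero under $h$. Given the errors, the variables $Y_ig(X_i)$ are independent, and their common mean does not involve the errors. Medians of block averages estimate finitely many such means simultaneously. The conditional risk bound is *linear* in the quantities $(L+|\varepsilon_i|)^2$, where $L$ bounds the class. Averaging it therefore requires nothing about the joint law of the errors.

2. A fine packing of $\mathcal U$ has a large subset that lies in one small ball and on which the mean is nearly constant. On that subset the Kullback–Leibler divergences obey a bound of the i.i.d. order, and Fano's inequality applies directly.

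The proof of Theorem 1 needs no mixtures, predictive densities, Hellinger distances or empirical process theory. Fano's inequality is the only result it quotes.

Section 2 fixes notation and Section 3 states the theorems. Section 4 proves finite-sample risk bounds, and Section 5 proves the theorems.

## 2 Risks of interest and metric entropy

### 2.1 Risks for estimation

Write $\langle f,g\rangle=\int fgh\,d\mu$ and $\|g\|^2=\langle g,g\rangle$. Put $\eta(g)=\langle g,1\rangle$ and $g_0=g-\eta(g)$, so that

$$\|g\|^2=\|g_0\|^2+\eta(g)^2. \tag{2}$$

The minimax risks for the regression function, its centered version and its mean are

$$R(n)=\inf_{\hat u}\sup_{u\in\mathcal U}E\|\hat u-u\|^2,\qquad R_0(n)=\inf_{\hat f}\sup_{u\in\mathcal U}E\|\hat f-u_0\|^2,\qquad r_n=\inf_{\hat\eta}\sup_{u\in\mathcal U}E(\hat\eta-\eta(u))^2.$$

### 2.2 Risk for prediction

In the prediction problem the $X_i$ may be dependent. Given the design sequence, the first $n$ errors have law $N(0,\Omega_n)$, where $\Omega_n$ is now a known function of $X^n=(X_1,\dots,X_n)$. Let $m_i$ be the conditional mean of $Y_i$ given $(X^i,Y^{i-1})$. For a fixed $A>0$, the clipped average cumulative prediction risk is

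$$R_{ACP}(n)=\inf_{\hat m_1,\dots,\hat m_n}\ \sup_{u\in\mathcal U}\ \frac1n\sum_{i=1}^nE\min(|\hat m_i-m_i|,A)^2,$$

where $\hat m_i$ ranges over functions of $(X^i,Y^{i-1})$.

### 2.3 Metric entropy

A $\delta$-packing is a subset of $\mathcal U$ whose pairwise distances exceed $\delta$. Let $M_2(\delta)$ be the logarithm of the largest cardinality of a $\delta$-packing. A largest $\delta$-packing is also a $\delta$-net: every $u\in\mathcal U$ is within distance $\delta$ of one of its members.

As in [13], $M_2(\delta)$ is assumed finite for $\delta>0$ and tends to infinity as $\delta\to0$, and $M$ denotes a nonincreasing function of the same order as $M_2$. The class is *rich* if

$$\liminf_{\delta\to0}M(\tau\delta)/M(\delta)>1\quad\text{for some }\tau\in(0,1). \tag{3}$$

## 3 Main results

We write $a_n\preceq b_n$ for $a_n=O(b_n)$, and $a_n\asymp b_n$ when also $b_n\preceq a_n$. Throughout, $\epsilon_n$ is a positive sequence with

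$$M(\epsilon_n)\asymp n\epsilon_n^2. \tag{4}$$

### 3.1 Regression estimation

The assumptions are those of [13]. Let $\Delta=\{\eta(u):u\in\mathcal U\}$.

**Assumption A1:** $\sup_{u\in\mathcal U}\|u\|_\infty\le L<\infty$.

**Assumption A2:** Condition (3) holds.

**Assumption A3:** Every constant function with value in $\Delta$ belongs to $\mathcal U$.

**Assumption A4:** $\Delta$ contains an interval of positive length.

**Assumption A5:** $\bar\sigma^2:=\sup_iE\varepsilon_i^2<\infty$.

**Assumption A6:** $\rho_n:=\operatorname{Tr}(\Omega_n^{-1})\asymp n$.

**Theorem 1** (Yang). *Under A1, A2, A5 and A6,*

$$R_0(n)\asymp\epsilon_n^2\qquad\text{and}\qquad R(n)\asymp r_n+\epsilon_n^2.$$

*Moreover, $\epsilon_n^2$ is the minimax rate for estimating $u$ under i.i.d. Gaussian errors.*

**Remarks.** 1. The statement in [13] also lists A3 and A4. They are needed only for the next theorem.

2\. Our proof of the two upper bounds uses neither A6 nor normality. It applies to any errors that are independent of the design and have bounded second moments. The estimator of $u_0$ does not depend on their law.

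Let $\mathbf 1=(1,\dots,1)'\in\mathbb R^n$.

**Theorem 2** (Yang). *Suppose A1–A6 hold and $(\mathbf 1'\Omega_n^{-1}\mathbf 1)(\mathbf 1'\Omega_n\mathbf 1)\asymp n^2$. Then*

$$R(n)\asymp \mathbf 1'\Omega_n\mathbf 1/n^2+\epsilon_n^2.$$

### 3.2 Rate of minimax risk for prediction

The following assumptions refer to the setting of Section 2.2.

**Assumption A7:** The joint law of the $X_i$ is known, and each $X_i$ has density $h$.

**Assumption A8:** The errors contain an independent white noise component of variance $\lambda>0$. As in [13], this is used in the form $\Omega_n\ge\lambda I_n$ for all $n$ and all designs.

**Assumption A9:** The diagonal entries of $\Omega_n$ are at most a constant $\bar\sigma^2$, for all $n$ and all designs.

**Theorem 3** (Yang). *Under A1, A2 and A7–A9, $R_{ACP}(n)\preceq\epsilon_n^2$.*

## 4 A key proposition and its derivation

### 4.1 Minimax upper and lower bounds

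**Proposition 1.**

(a) *Suppose $\Omega_n$ is invertible. If $\delta>0$ and $\alpha\ge4/n$ satisfy*

$$M_2(\alpha\delta)\ge M_2(\delta)+8\rho_n\delta^2+\log(4n), \tag{5}$$

*then*

$$R_0(n)\ge\alpha^2\delta^2/32. \tag{6}$$

(b) *Under A1 and A5, whether or not the errors are Gaussian, every $\delta>0$ satisfies*

$$R_0(n)\le18\delta^2+64e^2(L+\bar\sigma)^2\,\frac{2M_2(\delta)+1}{n}. \tag{7}$$

### 4.2 Proof of Proposition 1

#### 4.2.1 Lower bound

Let $P_u$ be the law of the data under $u$, and let $D$ denote Kullback–Leibler divergence. We use Fano's inequality in its usual form (see Yu [17]). Let $S\subset\mathcal U$ be finite with $|S|\ge2$, and let $\theta(u)$ be a parameter with values in a normed space. If $D(P_u\|P_v)\le K$ and $\|\theta(u)-\theta(v)\|\ge s$ for all distinct $u,v\in S$, then every estimator $\hat\theta$ satisfies

$$\max_{u\in S}E\|\hat\theta-\theta(u)\|^2\ge\frac{s^2}{4}\left(1-\frac{K+\log2}{\log|S|}\right). \tag{8}$$

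To compute the divergence, put $g=u-v$ and $\gamma=(g(X_1),\dots,g(X_n))'$. Given the design, the two laws are Gaussian with covariance $\Omega_n$ and with means differing by $\gamma$. Hence

$$2D(P_u\|P_v)=E\,\gamma'\Omega_n^{-1}\gamma. \tag{9}$$

The vector $\gamma$ has mean $\eta(g)\mathbf 1$ and covariance $\|g_0\|^2I_n$. Since the eigenvalues of $\Omega_n^{-1}$ are at most $\rho_n$,

$$2D(P_u\|P_v)=\rho_n\|g_0\|^2+\eta(g)^2\,\mathbf 1'\Omega_n^{-1}\mathbf 1\le\rho_n\big(\|g\|^2+n\,\eta(g)^2\big). \tag{10}$$

Take a largest $\alpha\delta$-packing and a $\delta$-net of size $e^{M_2(\delta)}$. Assign to each member $u$ of the packing a net point $w$ with $\|u-w\|\le\delta$. Then $\eta(u-w)\in[-\delta,\delta]$. Cut this interval into $n$ equal pieces, and label $u$ by $w$ together with the piece containing $\eta(u-w)$.

There are at most $ne^{M_2(\delta)}$ labels. By (5), some label is shared by a set $S$ with

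$$\log|S|\ge M_2(\alpha\delta)-M_2(\delta)-\log n\ge2(4\rho_n\delta^2+\log2).$$

For distinct $u,v\in S$, the difference $g=u-v$ satisfies

$$\alpha\delta<\|g\|\le2\delta,\qquad|\eta(g)|\le2\delta/n\le\alpha\delta/2.$$

Thus $\|u_0-v_0\|\ge\alpha\delta/2$, while $D(P_u\|P_v)\le4\rho_n\delta^2$ by (10). Applying (8) with $\theta(u)=u_0$ gives (6).

#### 4.2.2 Upper bound

**Step 1: The estimator.** Center the members of a $\delta$-net of size $e^{M_2(\delta)}$, and call the resulting set $F$. By (2), for each $u\in\mathcal U$ some $f^*\in F$ satisfies $\|f^*-u_0\|\le\delta$. Let

$$G=\left\{\frac{f-f'}{\|f-f'\|}:\ f,f'\in F,\ \|f-f'\|>0\right\},\qquad k=\lfloor2M_2(\delta)\rfloor+1.$$

Then $|G|\le e^k$, and every $g\in G$ has $\eta(g)=0$ and $\|g\|=1$.

If $G$ is empty, any member of $F$ has risk at most $\delta^2$. If $2k>n$, we use the zero estimator, whose risk is at most $L^2$. In both cases (7) holds, so we exclude them.

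Choose disjoint blocks $B_1,\dots,B_{2k}\subset\{1,\dots,n\}$, each of size $\ell=\lfloor n/(2k)\rfloor\ge n/(4k)$. For $g\in G$, let $T(g)$ be a median of the block averages

$$T_j(g)=\frac1\ell\sum_{i\in B_j}Y_i\,g(X_i),\qquad1\le j\le2k.$$

Define $\hat f$ to be a minimizer over $f\in F$ of

$$Q(f)=\max_{g\in G}|T(g)-\langle f,g\rangle|.$$

Put $W=Q(u_0)$. Then $Q(\hat f)\le Q(f^*)\le W+\delta$. Unless $\hat f-f^*$ has norm zero, its direction belongs to $G$. In either case $\|\hat f-f^*\|\le Q(\hat f)+Q(f^*)$, and so

$$\|\hat f-u_0\|\le3\delta+2W. \tag{11}$$

**Step 2: Conditioning on the errors.** Write $E_*$ for expectation given $(\varepsilon_1,\dots,\varepsilon_n)$. Under this conditioning the $X_i$ are still i.i.d. with density $h$. For fixed $g\in G$, the variables $Y_ig(X_i)$ are therefore conditionally independent, with

$$E_*\,Y_ig(X_i)=\langle u,g\rangle+\varepsilon_i\,\eta(g)=\langle u_0,g\rangle,\qquad E_*\big(Y_ig(X_i)\big)^2\le(L+|\varepsilon_i|)^2.$$

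It follows that the deviations $\xi_j(g)=T_j(g)-\langle u_0,g\rangle$, $1\le j\le2k$, are conditionally independent, and

$$E_*\,\xi_j(g)^2\le v_j:=\frac1{\ell^2}\sum_{i\in B_j}(L+|\varepsilon_i|)^2.$$

The $v_j$ do not depend on $g$. Their sum $V$ satisfies $EV\le2k(L+\bar\sigma)^2/\ell$.

**Step 3: The medians.** For each $g$, at least $k$ block averages are at least as far from $\langle u_0,g\rangle$ as their median is. Therefore

$$W^{2k}\le\sum_{g\in G}\ \sum_{|J|=k}\ \prod_{j\in J}\xi_j(g)^2,$$

where $J$ ranges over subsets of $\{1,\dots,2k\}$. By conditional independence,

$$E_*W^{2k}\le e^k\sum_{|J|=k}\prod_{j\in J}v_j\le e^k\,\frac{V^k}{k!}\le\left(\frac{e^2V}{k}\right)^k.$$

The second inequality holds because each product occurs $k!$ times in the expansion of $V^k$. The third uses $k!\ge(k/e)^k$.

Jensen's inequality now gives $E_*W^2\le e^2V/k$. Averaging over the errors,

$$EW^2\le\frac{2e^2(L+\bar\sigma)^2}{\ell}\le8e^2(L+\bar\sigma)^2\,\frac kn.$$

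By (11), $E\|\hat f-u_0\|^2\le18\delta^2+8EW^2$, which proves (7). ∎

## 5 Proofs of the main results

Since $M$ is finite and nonincreasing, (4) forces $\epsilon_n\to0$. Hence

$$n\epsilon_n^2\asymp M_2(\epsilon_n)\to\infty. \tag{12}$$

**Proof of Theorem 1.** Taking $\delta=\epsilon_n$ in (7) gives $R_0(n)\preceq\epsilon_n^2$.

For the reverse bound, iterate (3). There are $q>1$ and $\delta_0>0$ such that

$$M(\tau^j\delta)\ge q^jM(\delta)>0\qquad\text{for all integers } j\ge0\text{ and all }0<\delta\le\delta_0. \tag{13}$$

If $\tau^{j+1}\delta_0<\delta\le\tau^j\delta_0$, then $M(\delta)\ge q^jM(\delta_0)$, whereas $\log(1/\delta)=O(j+1)$. So $\log(1/\delta)=O(M(\delta))$ as $\delta\to0$, and

$$\log n=\log(n\epsilon_n^2)+2\log(1/\epsilon_n)\preceq n\epsilon_n^2.$$

Together with A6 and (12), this shows that the right side of (5) at $\delta=\epsilon_n$ is at most $Cn\epsilon_n^2$ for some constant $C$ and all large $n$.

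By (4) and (13), there is a constant $c>0$ such that $M_2(\tau^j\epsilon_n)\ge cq^jn\epsilon_n^2$ for all large $n$, uniformly in $j\ge0$. Fix $j$ with $cq^j\ge C$. Then Proposition 1(a) applies with $\alpha=\tau^j$ for all large $n$, and $R_0(n)\ge\tau^{2j}\epsilon_n^2/32$. Thus $R_0(n)\asymp\epsilon_n^2$.

Next, by (2), any estimator $\hat u$ yields estimators $\hat u_0$ of $u_0$ and $\eta(\hat u)$ of $\eta(u)$ whose losses add up to that of $\hat u$. Conversely, given estimators $\hat f$ and $\hat\eta$, the loss of $\hat f-\eta(\hat f)+\hat\eta$ is at most the sum of their losses. Therefore

$$\max\big(R_0(n),r_n\big)\le R(n)\le R_0(n)+r_n,$$

and $R(n)\asymp r_n+\epsilon_n^2$.

Finally, the average of the $Y_i$ is unbiased for $\eta(u)$, and its variance gives

$$r_n\le L^2/n+\mathbf 1'\Omega_n\mathbf 1/n^2. \tag{14}$$

If $\Omega_n=\sigma^2I_n$ with $\sigma>0$, then A5 and A6 hold and $r_n\preceq1/n\preceq\epsilon_n^2$. So $\epsilon_n^2$ is the rate under i.i.d. errors. ∎

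**Proof of Theorem 2.** Put $t_n^2=\mathbf 1'\Omega_n\mathbf 1/n^2$, and note that $t_n\le\bar\sigma$. In view of Theorem 1, (12) and (14), it suffices to show $t_n^2\preceq r_n$.

For a small fixed $c>0$, A3 and A4 provide four equally spaced constants in $\mathcal U$ with spacing $ct_n$. By the equality in (10), their pairwise divergences are at most $\frac92c^2t_n^2\,\mathbf 1'\Omega_n^{-1}\mathbf 1$. By hypothesis, this is at most $\frac12\log2$ when $c$ is small enough. Then (8) with $\theta=\eta$ gives $r_n\ge c^2t_n^2/16$. ∎

**Proof of Theorem 3.** We keep the mixture and chain rule argument used in [13], which goes back to Barron [2], and predict by the median of the predictive density.

Let $p_v$ be the conditional density of $Y^n$ given $X^n$ under the regression function $v$. Let $\bar p$ be the average of the $p_v$ over a $\delta$-net of size $e^{M_2(\delta)}$. Denote by $p_{u,i}$ and $\bar p_i$ the corresponding conditional densities of $Y_i$ given $Y^{i-1}$. They involve the design only through $X^i$. The density $p_{u,i}$ is normal with mean $m_i$ and standard deviation $s_i\in(0,\bar\sigma]$. Let $\hat m_i$ be the median of $\bar p_i$.

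Choose a net point $v$ with $\|u-v\|\le\delta$. Then $\bar p\ge e^{-M_2(\delta)}p_v$. Formula (9) remains valid in this setting, so A7 and A8 give

$$\sum_{i=1}^nE\,D(p_{u,i}\|\bar p_i)=E\log\frac{p_u}{\bar p}\le M_2(\delta)+D(P_u\|P_v)\le M_2(\delta)+\frac{n\delta^2}{2\lambda}. \tag{15}$$

Pinsker's inequality [12, Lemma 2.5] states that $D(P\|P')\ge2|P(B)-P'(B)|^2$ for every event $B$. Apply it to $B=(-\infty,\hat m_i]$, which has probability $1/2$ under $\bar p_i$. With $\Phi$ the standard normal distribution function,

$$D(p_{u,i}\|\bar p_i)\ge2\left(\Phi\Big(\frac{|\hat m_i-m_i|}{s_i}\Big)-\frac12\right)^2\ge2\kappa^2\min(|\hat m_i-m_i|,A)^2,$$

where $\kappa=(\Phi(A/\bar\sigma)-1/2)/A>0$. The last step holds because $s_i\le\bar\sigma$ and $\Phi$ is increasing and concave on $[0,\infty)$.

Take expectations and average over $i$. With $\delta=\epsilon_n$, (15) and (12) give $R_{ACP}(n)\preceq\epsilon_n^2$. ∎
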